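# WHICH LINEAR PERTURBATION STRUCTURES ADMIT A STABLE THEOREM OF THE ALTERNATIVE: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a linear space $\mathcal M$ of matrices. Call the system $Ax=b$, $x\ge0$ stable if it stays solvable when $A$ is changed by $\sum_kU_k\Delta_kV_k$, where $U_k,V_k$ are given and the $\Delta_k$ are independent, sufficiently small elements of $\mathcal M$. We determine all $\mathcal M$ for which stability is governed by a theorem of the alternative of polynomial size. The only obstruction, which we call a tie, is a compression $Y^T\mathcal MW$ that is triangular and traceless but not strictly triangular. Without a tie, stability is equivalent to the solvability of one explicit linear system of cubic size, and no constraint qualification is needed. With a tie, every criterion based on the signs of polynomials in the data has exponential degree, and some stable systems have no bounded family of solutions. When $\mathcal M$, the data and the ties are taken over the rationals, stability is decidable in polynomial time in the first case and is complete for the universal theory of the reals in the second. For structures without a tie we also characterize continuity of the optimal value of a linear program and stable solvability over compact convex sets.

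AMS Subject Classification: 90C05, 90C31, 15A39, 68Q17

Key Words: Theorems of the alternative; Structured perturbations; Spaces of matrices; Complexity dichotomy

## SIGNIFICANCE AND EXPLANATION

In a linear model some coefficients are exact, some are measured, and one measurement may enter in several places. The classical stability tests let every coefficient vary, and so they reject many models that no possible small error can harm. We show that each linear pattern of errors is of one of two kinds. For the first kind an exact test exists and is itself a linear program of moderate size. For the second kind any such program must be exponentially large. A condition of elementary linear algebra tells the two kinds apart.

## 1. Introduction

The stable theorem of the alternative of Mangasarian [12] extends Gordan's theorem and is closely related to the regularity theory of Robinson [16]. It reduces a statement about all perturbations to a statement about one linear system. For $Ax=b$, $x\ge0$ it gives the equivalence of:

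(I) The system stays solvable after every sufficiently small change of $A$ and $b$.

(II) $A^Ty\ge0$, $b^Ty\le0$ has no solution $y\neq0$.

(III) The rows of $A$ are linearly independent and $Ax=b$ has a positive solution.

Condition (III) often fails in practice. Im and Wolkowicz [8] found no strictly feasible point in 37 of 67 standard test problems. Such a failure need not matter, because zeros and conservation laws are not subject to error. What one needs is a substitute for (II) when only certain perturbations can occur. We ask for which kinds of perturbation a substitute exists.

**Definition 1.** A *structure* is a nonzero linear subspace $\mathcal M$ of $R^{p\times q}$. A *system of type* $\mathcal M$ is
$$A(\Delta)x=b,\quad x\ge0,\qquad A(\Delta)=A+\sum_{k=1}^rU_k\Delta_kV_k,\quad \Delta=(\Delta_1,\dots,\Delta_r)\in\mathcal M^r. \tag{1}$$
Its *data* are the $m\times n$ matrix $A$, the vector $b$ and the matrices $U_k,V_k$. Its *format* is $(m,n,r)$ and its *size* is $m+n+r$. It is *stable* if it is solvable for all $\Delta$ near $0$.

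Inequalities, free variables and an uncertain right side can be put in this form by adding slacks, splitting variables and adding a variable fixed at $1$. Several structures used together amount to their direct sum.

We fix a subfield $F$ of $R$, and assume throughout that the data and some basis of $\mathcal M$ have entries in $F$. Perturbations and solutions are real. The reader may take $F=R$, except in statements about complexity, where $F=Q$.

**Definition 2.** A *tie* of a matrix space $\mathcal M$ consists of vectors $y_1,\dots,y_s\in F^p$ and $w_1,\dots,w_s\in F^q$ such that for all $\Delta\in\mathcal M$
$$y_i^T\Delta w_j=0\quad(i<j),\qquad \sum_{i=1}^sy_i^T\Delta w_i=0, \tag{2}$$
while some term $y_i^T\Delta w_i$ is not identically zero on $\mathcal M$. A space with no tie is *untied*.

The simplest structure with a tie consists of the matrices $tI_2$. Its effect can be seen in the equations $x_1+tx_2=1$, $tx_1=0$. They are solvable for every $t$, but $x_2=1/t$ when $t\ne0$. Sparsity patterns and the spaces of symmetric, Toeplitz and circulant matrices are untied. Skew-symmetric and triangular Toeplitz matrices of order at least two have ties.

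Our main results, Theorems 1 and 2, show that ties decide the question.

(a) For an untied structure, stability is equivalent to the solvability of an explicit linear system of cubic size.

(b) For a structure with a tie, no such system of subexponential size exists. This does not depend on any complexity assumption.

(c) For $F=Q$, deciding stability takes polynomial time in case (a) and is $\forall\mathbb R$-complete in case (b).

The negative statements concern the class of all systems of a given type. All statements concern sufficiently small perturbations, and we do not compute a stability radius.

The closest work on structured perturbations that we know is that of Peña [14] and Lewis [10]. For sums of full blocks they find the distance to the loss of surjectivity, a property which requires solvability for every right side. Wets [19] and Sekiguchi and Waki [18] give sufficient conditions for continuity of the optimal value in linear and semidefinite programs, and Hladík [6] studies worst-case sensitivity under interval perturbations. For exact constraints over the reals, Bodirsky, Jonsson and von Oertzen [4] and Miltzow and Schmiermann [13] show that broad classes of nonconvex relations make linear programming hard. The relations that arise here involve coefficients tending to zero, and many of them are nonconvex and yet tractable.

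Several of our tools have earlier sources. The subspace iteration (3) below combines facial reduction [5] with the generalized Wong sequences of [9], which were used there for the rank-one spanned spaces of Lovász [11]. Writing all steps of a reduction as one system is an idea of Ramana [15]. The notion of a tie and the classification appear to be new.

We use Euclidean norms, and we identify $\Delta$ with its coordinate vector in a fixed basis of $\mathcal M$ over $F$. We write $E(\Delta)=A(\Delta)-A$ and let $\mathcal E=\sum_kU_k\mathcal MV_k$ be the space of these matrices. The bilinear map $\beta$ is defined by
$$y^TE(\Delta)x=\langle\Delta,\beta(y,x)\rangle .$$
For a cone $D$ we put $D^*=\{y\mid y^Td\ge0\text{ for all }d\in D\}$. The vector of ones is $e$. We use without comment the fact that Farkas' lemma, linear programming duality and the finite generation of polyhedral cones hold over $F$ (see [17] for these theorems).

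## 2. The classification of perturbation structures

Given the data, put $X_0=R^n$ and
$$D_i=\{Ax-\lambda b\mid x\in X_i,\ x\ge0,\ \lambda\ge0\},\qquad X_{i+1}=\{x\mid \mathcal Ex\subset D_i\}. \tag{3}$$
The $D_i$ are polyhedral cones and $\mathcal Ex$ is a subspace. Hence
$$X_{i+1}=\{x\mid\beta(y,x)=0\text{ for all }y\in D_i^*\}. \tag{4}$$
By induction the $X_i$ are decreasing subspaces defined over $F$, so $X_n=X_{n+1}$. We call $X_*=X_n$ the *core*. Condition (II) says that $D_0^*=\{0\}$, and in that case the core is $R^n$.

A *test* for a format is a finite set of real polynomials in the entries of the data whose signs determine whether (1) is stable. Let $d(N)$ be the least $d$ such that every format of size at most $N$ has a test of degree at most $d$.

**Theorem 1** (Classification). *For a structure $\mathcal M$ the following are equivalent:*

(i) *$\mathcal M$ is untied.*

(ii) *A system of type $\mathcal M$ is stable if and only if $Ax=b$, $x\ge0$ has a solution in the core.*

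(iii) *For each format of size $N$ there is a system of $O(N^3)$ linear equations and inequalities in $O(N^3)$ unknowns, with coefficients affine in the data, which is solvable if and only if (1) is stable.*

(iv) *$d(N)\le2^{o(N)}$.*

(v) *Every stable system of type $\mathcal M$ has, for $\Delta$ near $0$, a solution $x(\Delta)$ that is a rational function of $\Delta$ with no pole at $0$.*

(vi) *Every stable system of type $\mathcal M$ with $r=1$ has solutions that stay bounded as $\Delta\to0$.*

*If $\mathcal M$ has a tie, then $d(N)\ge2^{\kappa N}$ for some $\kappa>0$ and all large $N$. The constants depend on $\mathcal M$ only.*

By Farkas' lemma, (iii) also gives a system of the same order of size whose unsolvability is equivalent to stability. This is the substitute for (II).

The proof needs five lemmas on the positive side and one construction on the negative side. A space $\mathcal T$ is called *transitive* [2] if $y^T\mathcal Tw=0$ implies $y=0$ or $w=0$.

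**Lemma 1.** *Transitive spaces are untied. Sums and transposes of untied spaces are untied, and so is $U\mathcal MV$ if $\mathcal M$ is untied and $U,V$ have entries in $F$. In particular $\mathcal E$ is untied if $\mathcal M$ is.*

*Proof.* In a tie, at least two terms of the sum in (2) are not identically zero. If their indices are $i<j$, then $y_i\ne0$, $w_j\ne0$ and $y_i^T\mathcal Mw_j=0$, which excludes transitivity. A tie of a sum is a tie of some summand. A tie of $\mathcal M^T$ becomes a tie of $\mathcal M$ when the two sequences are exchanged and reversed. A tie $(y_i,w_i)$ of $U\mathcal MV$ gives the tie $(U^Ty_i,Vw_i)$ of $\mathcal M$. □

The next lemma says that, in an untied space, terms of different orders of magnitude cannot cancel.

**Lemma 2.** *Let $\mathcal M$ be untied and $y_1,\dots,y_s\in F^m$. There are $\delta,K>0$ such that*
$$\sum_j\rho_j\|\beta(y_j,x)\|\le K\Big\|\beta\Big(\sum_j\rho_jy_j,\,x\Big)\Big\|$$
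*for all $x\in R^n$ and all positive $\rho_1,\dots,\rho_s$ with $\rho_{j+1}\le\delta\rho_j$.*

*Proof.* Let $P_j=\{x\mid\beta(y_i,x)=0\text{ for }i\le j\}$, with $P_0=R^n$, and let $Q_j$ be the orthogonal complement of $P_j$ in $P_{j-1}$. If $w_j\in Q_j$, then $\beta(y_i,w_j)=0$ for $i<j$.

The linear map $(w_1,\dots,w_s)\mapsto\sum_j\beta(y_j,w_j)$ is injective on $Q_1\times\dots\times Q_s$. Since the map is defined over $F$, it suffices to consider an element of its kernel with entries in $F$. As $\mathcal E$ is untied, each $\beta(y_j,w_j)$ vanishes, so $w_j\in Q_j\cap P_j=\{0\}$. Thus for some $\mu>0$
$$\Big\|\sum_j\beta(y_j,w_j)\Big\|\ge\mu\sum_j\|w_j\| .$$

Write $x=w_1+\dots+w_s+w'$ with $w_j\in Q_j$ and $w'\in P_s$, and put $S=\sum_j\rho_j\|w_j\|$. Then $\beta(y_i,x)=\sum_{j\le i}\beta(y_i,w_j)$. For $\delta\le1$ the left side of the asserted inequality is therefore $O(S)$. Also
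$$\beta\Big(\sum_i\rho_iy_i,x\Big)=\sum_j\beta(y_j,\rho_jw_j)+\sum_{j<i}\rho_i\beta(y_i,w_j).$$
The first sum has norm at least $\mu S$, and the second has norm $O(\delta S)$. Take $\delta$ small. □

**Lemma 3.** *If $\mathcal M$ is untied, there are only finitely many subspaces $\mathcal Mw$ with $w\in F^q$.*

*Proof.* Let $Z$ be such a subspace. Put $Y=Z^\perp$ and $W=\{w\mid\mathcal Mw\subset Z\}$. Each of $Y,W$ is the full annihilator of the other under the relation $y^T\mathcal Mw=0$, and both are defined over $F$.

Consider all pairs $(Y',W')$ of subspaces with the same dimensions as $(Y,W)$ and with $Y'^T\mathcal MW'=0$. When subspaces are identified with orthogonal projectors, these pairs form a real algebraic set. Such a set has finitely many connected components [3], and hence finitely many isolated points. It suffices to show that $(Y,W)$ is isolated.

Nearby subspaces are graphs of small linear maps $\varphi:Y\to Y^\perp$ and $\psi:W\to W^\perp$. The equations become
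$$(\varphi y)^T\Delta w+y^T\Delta\psi w=-(\varphi y)^T\Delta\psi w\qquad(y\in Y,\ w\in W,\ \Delta\in\mathcal M).$$
The right side is quadratic in $(\varphi,\psi)$. So the solution $(0,0)$ is isolated if the linear map on the left is injective, and this can be checked over $F$.

Suppose the left side vanishes identically. For $y\in Y$ and $w\in W$ with entries in $F$, the sequences $(y,\varphi y)$ and $(\psi w,w)$ satisfy (2). Since there is no tie, both terms on the left vanish. Hence $\varphi Y$ annihilates $W$, so $\varphi Y\subset Y\cap Y^\perp=\{0\}$. In the same way $\psi=0$. □

**Lemma 4.** *Let $\mathcal M$ be arbitrary and let $\bar x\in X_*$ satisfy $A\bar x=b$, $\bar x\ge0$. For $\Delta$ near $0$, (1) has a solution that is rational in $\Delta$ with no pole at $0$. It also has a solution within $O(\|\Delta\|)$ of $\bar x$.*

*Proof.* Let $L=D_n\cap(-D_n)$. Since $X_n=X_{n+1}$, we have $\mathcal EX_*\subset L$. Take a basis $\ell_1,\dots,\ell_s$ of $L$ and put $\ell_0=-\sum_{j\ge1}\ell_j$. Write $\ell_j=Ax_j-\lambda_jb$ with $x_j\in X_*$, $x_j\ge0$, $\lambda_j\ge0$. For $\gamma\in[0,1]$, $\eta_0=0$ and real $\eta_1,\dots,\eta_s$, set
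$$x=\bar x+\sum_{j=0}^s(\gamma+\eta_j)x_j,\qquad\lambda=1+\sum_{j=0}^s(\gamma+\eta_j)\lambda_j .$$
With $E=E(\Delta)$,
$$A(\Delta)x-\lambda b=E\Big(\bar x+\gamma\sum_{j=0}^sx_j\Big)+\sum_{j=1}^s\eta_j(\ell_j+Ex_j).$$
All terms lie in $L$, and for small $\Delta$ the vectors $\ell_j+Ex_j$, $j\ge1$, form a basis of $L$. So the expression vanishes for a unique $\eta$. For fixed $\gamma$ this $\eta$ is rational in $\Delta$ with no pole at $0$, and $|\eta_j|\le K\|\Delta\|$ with $K$ independent of $\gamma$. If $\gamma\ge K\|\Delta\|$, then $x\ge0$, $\lambda\ge1$ and $x/\lambda$ solves (1). The choices $\gamma=1$ and $\gamma=K\|\Delta\|$ give the two assertions. □

**Lemma 5.** *Let $\mathcal M$ be untied, $\bar y\in F^m$ and $\bar g\in X_*^\perp$. There are arbitrarily small $\Delta$ for which some $y$ satisfies*
$$A(\Delta)^Ty\ge A^T\bar y+\bar g,\qquad b^Ty\le b^T\bar y .$$

*Proof.* List generators over $F$ of $D_0^*$, then of $D_1^*$, and so on up to $D_{n-1}^*$, as $y_1,\dots,y_{s-1}$. Put $y_s=\bar y$ and $g_s=\bar g$.

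Suppose $y_j$ was listed for $D_i^*$. Then $b^Ty_j\le0$, and $y_j^TAx\ge0$ for all nonnegative $x\in X_i$. By Farkas' lemma, $A^Ty_j+g_j\ge0$ for some $g_j\in X_i^\perp$.

By (4), for every $j\le s$ we have $g_j^Tx=0$ whenever $\beta(y_l,x)=0$ for all $l<j$. Hence there is $K_1$ with $|g_j^Tx|\le K_1\sum_{l<j}\|\beta(y_l,x)\|$ for all $x$ and $j$.

For small $t>0$ put $\rho_j=t^{j-s}$, $y=\sum\rho_jy_j$ and $g=\sum\rho_jg_j$. Lemma 2 gives
$$|g^Tx|\le K_1st\sum_l\rho_l\|\beta(y_l,x)\|\le K_2t\,\|\beta(y,x)\|,$$
with $K_2$ independent of $t$ and $x$. So $\beta(y,x)\mapsto g^Tx$ is a well-defined linear functional of norm at most $K_2t$ on the range of $\beta(y,\cdot)$. It is represented by some $\Delta$ with $\|\Delta\|\le K_2t$, which means that $E(\Delta)^Ty=g$. Therefore
$$A(\Delta)^Ty=\sum_j\rho_j(A^Ty_j+g_j)\ge A^T\bar y+\bar g,\qquad b^Ty\le b^T\bar y. \qquad\square$$

We turn to the negative side. The following construction produces multiplication from an arbitrary tie.

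Suppose $\mathcal M$ has a tie. Among the nonzero functionals $\Delta\mapsto y_i^T\Delta w_i$ keep a minimal linearly dependent set, and discard the other indices. Reverse the order of the remaining $s\ge2$ indices and rescale the $w_i$ by suitable nonzero elements of $F$. The matrix $T(\Delta)$ with entries $T_{ij}(\Delta)=w_i^T\Delta^Ty_j$ is then lower triangular for $\Delta\in\mathcal M$, and
$$T_{11}=T_{22}+\dots+T_{ss},$$
with $T_{22},\dots,T_{ss}$ linearly independent. Choose $\Delta_0\in\mathcal M$ with $T_{ii}(\Delta_0)=1/(s-1)$ for $i\ge2$. Then $T_{11}(\Delta_0)=1$.

By a *list* we mean finitely many homogeneous linear equations and weak or strict inequalities over $F$, together with constraints $z=T(\Delta_k)\xi$. Here $z$ and $\xi$ are vectors of unknowns, and each such constraint has its own $\Delta_k\in\mathcal M$.

A list defines a system of type $\mathcal M$ as follows. Add an unknown $\omega$, replace each strict inequality $f>0$ by $f-\omega\ge0$, and write each equation as two inequalities. Let $y$ be the vector of all unknowns. The resulting inequalities have the form $A(\Delta)^Ty\ge0$ with $A(\Delta)$ as in (1). Define $b$ by $b^Ty=-\omega$. By Farkas' lemma, (1) is unsolvable at $\Delta$ exactly when the list is solvable at $\Delta$. Thus:

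> The system is unstable if and only if the list has solutions along some sequence $\Delta\to0$.

The size of the system is linear in the number of unknowns and constraints of the list.

Our basic list, for a single $\Delta\in\mathcal M$, is
$$z=T(\Delta)\xi,\qquad\xi>0,\qquad z_i\ge\xi_j\quad(j<i). \tag{5}$$
For $i\ge2$ it implies $z_i>0$ and $T_{ii}(\Delta)\xi_i=z_i-\sum_{j<i}T_{ij}(\Delta)\xi_j=(1+O(\|\Delta\|))z_i$. So for small $\Delta$ every solution of (5) satisfies
$$\frac{z_1}{\xi_1}=T_{11}(\Delta)=\big(1+O(\|\Delta\|)\big)\sum_{i=2}^s\frac{z_i}{\xi_i}>0. \tag{6}$$
Conversely, let $\Delta=t\Delta_0$ with $t\downarrow0$, and let $\xi>0$ satisfy $\xi_j=O(t^2\xi_i)$ for $j<i$. Then $z=T(\Delta)\xi$ satisfies
$$z_1=t\xi_1,\qquad z_i=\big(1+O(t^2)\big)\frac{t\xi_i}{s-1}\quad(i\ge2), \tag{7}$$
and (5) holds for small $t$.

For positive sequences write $a\sim a'$ if $a/a'\to1$. A list *expresses* a relation among positive sequences if the sequences in the relation are exactly those that can be completed, from some index on, to solutions of the list with $\Delta\to0$. Lists can be joined by giving each its own auxiliary unknowns and its own matrices $\Delta_k$.

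**Lemma 6.** *If $\mathcal M$ has a tie, some list expresses the relation $a'/a\sim c'/c$.*

*Proof.* In each step we include the inequalities which say that the displayed unknowns are positive.

First, $a\sim a'$ is expressed by $z=T(\Delta)\xi$, $\xi=(a,0,\dots,0)^T$, $z_1=a'-a$. These constraints say that $a'/a-1=T_{11}(\Delta)$, and when $a\sim a'$ we can take $\Delta=(a'/a-1)\Delta_0$.

Second, we express
$$h/a\sim h'/a'\quad\text{and}\quad h/a\to0. \tag{8}$$
Take two copies $(z,\xi,\Delta)$ and $(z',\xi',\Delta')$ of (5), and require
$$(\xi_1,z_1,\xi_1',z_1')=(a,h,a',h'),\qquad\xi_i=\xi_i'\ \text{ and }\ z_i\sim z_i'\quad(i\ge2).$$
By (6) these constraints imply (8). Conversely, given (8), put $t=h/a$, $t'=h'/a'$, $\Delta=t\Delta_0$, $\Delta'=t'\Delta_0$, and $\xi_i=\xi_i'=(a+a')t^{2-2i}$ for $i\ge2$. By (7) all constraints are met.

Finally, impose (8) on $(a,h,a',h')$ and on $(c,h,c',h')$, with $h,h'$ auxiliary. This implies $a'/a\sim h'/h\sim c'/c$. Conversely, if $a'/a\sim c'/c$, take $h=\delta a$ and $h'=\delta a'$, where $\delta\downarrow0$ so fast that $\delta a/c\to0$. □

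**Proof of Theorem 1.**

(i) ⇒ (ii): A solution in the core gives stability by Lemma 4. If there is none, Farkas' lemma gives $\bar y\in F^m$ and $\bar g\in X_*^\perp$ with $A^T\bar y+\bar g\ge0$ and $b^T\bar y<0$. By Lemma 5 there are arbitrarily small $\Delta$ for which $A(\Delta)^Ty\ge0$, $b^Ty<0$ is solvable. For these $\Delta$, (1) is unsolvable.

(ii) ⇒ (v): By Lemma 4.

(v) ⇒ (vi): A rational function with no pole at $0$ is bounded near $0$.

(vi) ⇒ (i): Suppose there is a tie. Consider the list made of (5) and $z_1\le0$, for which $r=1$. By (6) it has no solution for small $\Delta$, so the corresponding system (1) is stable.

Now take $\Delta=t\Delta_0$, $\xi_i=t^{2-2i}$, $z=T(\Delta)\xi$ and $\omega=1$. By (7), for small $t>0$ every constraint holds except $z_1\le0$, which is violated by $t$. Thus $A(\Delta)^Ty\ge-te$ and $b^Ty=-1$. Every solution $x$ of (1) then satisfies $-1=y^TA(\Delta)x\ge-te^Tx$, so $e^Tx\ge1/t$. This contradicts (vi).

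(i) ⇒ (iii): Let $Z_\sigma$ range over the finitely many subspaces of Lemma 3, and put $W_\sigma=\{w\mid\mathcal Mw\subset Z_\sigma\}$. Let $G_\sigma$ be a matrix over $F$ whose columns span $W_\sigma$. Let $B_\sigma$ consist of a basis of $Z_\sigma$ over $F$ and the negatives of its elements. These objects depend on $\mathcal M$ only.

Call the pair $(k,\sigma)$ *active at level* $i\ge1$ if $U_kZ_\sigma\subset D_{i-1}$, and call every pair active at level $0$. We claim that
$$x\in X_i\iff V_kx\in\sum_{\sigma:\ (k,\sigma)\text{ active at level }i}W_\sigma\quad\text{for all }k. \tag{9}$$
Each $w\in F^q$ belongs to the $W_\sigma$ for which $Z_\sigma=\mathcal Mw$. This gives (9) for $i=0$. For $i\ge1$, we have $x\in X_i$ if and only if each $V_kx$ lies in $\{w\mid U_k\mathcal Mw\subset D_{i-1}\}$. This subspace contains the active $W_\sigma$. It is spanned by its vectors over $F$, and each of them lies in an active $W_\sigma$. So (9) holds.

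For an array $\theta=(\theta_{k\sigma})$, let $\Gamma(x,\theta)$ denote the following constraints, with auxiliary vectors $h_{k\sigma}$:
$$x\ge0,\qquad V_kx=\sum_\sigma G_\sigma h_{k\sigma},\qquad-\theta_{k\sigma}e\le h_{k\sigma}\le\theta_{k\sigma}e\qquad\text{for all }k,\sigma .$$
The required system has unknown arrays $\theta^0,\dots,\theta^n\ge0$. For each $i=1,\dots,n$, each $(k,\sigma)$ and each $z\in B_\sigma$ it contains a group of constraints
$$\Gamma(x,\theta^{i-1}),\qquad\lambda\ge0,\qquad Ax-\lambda b=\theta^i_{k\sigma}U_kz, \tag{10}$$
and it contains one last group
$$\Gamma(\bar x,\theta^n),\qquad A\bar x=b. \tag{11}$$
Every group has its own $x$, $\lambda$ and $h$. There are $O(N^2)$ groups, each with $O(N)$ unknowns and constraints, and the coefficients are affine in the data.

Take a solution of (10) and (11). We show by induction on $i$ that $\theta^i$ is supported on the pairs active at level $i$. This is trivial for $i=0$. If it holds for $i-1$, then by (9) each $x$ in (10) lies in $X_{i-1}$. So $\theta^i_{k\sigma}>0$ implies $U_kz\in D_{i-1}$ for all $z\in B_\sigma$, and $(k,\sigma)$ is active at level $i$. It follows that $\bar x\in X_*$.

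Conversely, let $\bar x\in X_*$ satisfy $A\bar x=b$, $\bar x\ge0$. By (9), any finite set of nonnegative vectors in $X_i$ satisfies $\Gamma(\cdot,\theta^i)$ if $\theta^i$ is large enough on the pairs active at level $i$ and zero on the others. Choose $\theta^n$ in this way for $\bar x$. The right sides of (10) for $i=n$ then lie in $D_{n-1}$, so those equations have solutions with $x\in X_{n-1}$, $x\ge0$, $\lambda\ge0$. Choose $\theta^{n-1}$ for these finitely many vectors $x$, and continue down to $\theta^0$.

Thus the vectors $\bar x$ allowed by (10) and (11) are exactly the solutions of $Ax=b$, $x\ge0$ in the core. Since (i) implies (ii), this proves (iii).

(iii) ⇒ (iv): Write the system of (iii) as $Gu=g$, $u\ge0$. It is solvable if and only if $g$ is a nonnegative combination of linearly independent columns of $G$. By Cramer's rule this is determined by the signs of the minors of $[G\ \ g]$. Hence $d(N)=O(N^3)$.

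(iv) ⇒ (i): Suppose there is a tie. For $l\ge1$ and positive rationals $\alpha,\gamma$, use Lemma 6 to form a list with positive unknowns $u,a_0,\dots,a_l$ and the constraints
$$a_0=\alpha u,\qquad a_{i+1}/a_i\sim a_i/u\quad(0\le i<l),\qquad a_l=\gamma u .$$
The middle constraints say that $a_{i+1}/u\sim(a_i/u)^2$. So the corresponding system is unstable exactly when $\gamma=\alpha^{2^l}$. Its format depends on $l$ only, its size is $O(l)$, and its data are affine in $(\alpha,\gamma)$.

Substitute these data into any test for this format, and discard the polynomials that become identically zero. Suppose none of the remaining ones vanishes identically on the curve $\gamma=\alpha^{2^l}$. Then the curve has a rational point with $\alpha>0$ at which none of them vanishes. All signs are constant near that point. This is impossible, because the point is unstable and nearby rational points off the curve are stable.

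Hence some nonzero polynomial vanishes on the curve. It is divisible by $\gamma-\alpha^{2^l}$, so the test has degree at least $2^l$. This gives $d(N)\ge2^{\kappa N}$ for large $N$, which contradicts (iv) and proves the last assertion. □

The same constructions settle the computational problem. Recall that $\forall\mathbb R$ consists of the problems whose complements reduce in polynomial time to the existential theory of the reals. It contains coNP.

**Theorem 2** (Complexity dichotomy). *Let $F=Q$ and fix a structure $\mathcal M$. If $\mathcal M$ is untied, stability of a system of type $\mathcal M$ is decidable in polynomial time. Otherwise it is $\forall\mathbb R$-complete.*

*Proof.* In the first case, solve (10) and (11) by a polynomial algorithm for linear programming [17].

Suppose there is a tie. By [1], it is complete for the existential theory of the reals to decide whether a set of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution with all variables in $[1/2,2]$. Form a list with $u>0$ and $u/2\le a_i\le2u$, and replace the three kinds of equation by
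$$a_i=u,\qquad a_i+a_j=a_k,\qquad a_i/u\sim u/a_j .$$
A solution $x$ of the equations gives the constant sequences $u=1$, $a_i=x_i$, which can be completed to solutions of the list with $\Delta\to0$. Conversely, along any such sequence of solutions, an accumulation point of $(a_i/u)_i$ solves the equations. So the system is stable exactly when the equations have no solution.

For membership in $\forall\mathbb R$, let $I$ be the set of $\varepsilon$ for which
$$\|\Delta\|^2\le\varepsilon,\qquad A(\Delta)^Ty\ge0,\qquad b^Ty<0$$
has a solution $(\Delta,y)$. This set is empty or a half-line, and instability means that $\inf I=0$. Let $L$ be the length of the input. By quantifier elimination with one block of quantifiers [3, Chapter 14], $I$ is described by univariate integer polynomials whose degrees and coefficient lengths are at most $2^{L^{O(1)}}$. A finite positive infimum is a root of one of these polynomials, so it exceeds $\varepsilon_0=2^{-2^{L^K}}$ for a suitable constant $K$. Hence instability is equivalent to $\varepsilon_0\in I$. This is an existential sentence of polynomial length, since $\varepsilon_0$ can be defined by repeated squaring. □

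**Remark 1.** The argument for (iii) ⇒ (iv) applies to any linear system whose coefficients are polynomials in the data. Strict inequalities are removed by homogenization, and a condition $u\ne0$ is a finite disjunction of strict inequalities. So if $\mathcal M$ has a tie, and the solvability or unsolvability of such a system characterizes stability, then its size or the degree of its coefficients grows exponentially with $N$.

**Remark 2.** Since $T(\Delta_0)$ is invertible, a structure with a tie has one of length at most $\min\{p,q\}$. For $F=R$, condition (i) is therefore a first-order condition on a basis of $\mathcal M$.

## 3. Some applications of the classification

We first place some familiar structures on the two sides of the dichotomy.

**Theorem 3** (Particular structures). *Let $F=R$.*

(a) *Every sum of spaces $U\mathcal TV$ with $\mathcal T$ transitive is untied. This includes all spaces spanned by matrices of rank one, the Toeplitz and the Hankel matrices, and the complex matrices written in real form.*

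(b) *For every order at least two, each of the following spaces has a tie: the multiples of the identity, the lower triangular Toeplitz matrices, the skew-symmetric matrices, and the traceless lower triangular matrices.*

(c) *The space of symmetric matrices supported on a given symmetric set of positions is untied if and only if that set contains $(i,i)$ and $(j,j)$ whenever it contains $(i,j)$.*

(d) *The space of matrices commuting with a real representation of a finite group is untied if and only if every irreducible constituent has dimension one over its commuting division algebra. This holds for all abelian groups, and so for circulant matrices.*

*Proof.* (a) Apply Lemma 1. The $1\times1$ matrices are transitive, and so are the complex matrices in real form. For Toeplitz and Hankel matrices, $y^T\mathcal Tw=0$ says that a product of two polynomials, with coefficients taken from $y$ and $w$, is zero.

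(b) Let $e_i$ denote the unit vectors. For the first two spaces take $(y_1,y_2)=(e_1,e_2)$ and $(w_1,w_2)=(e_1,-e_2)$. For the third take $(e_1,e_2)$ and $(e_2,e_1)$. For the fourth take $y_i=w_i=e_i$ for all $i$.

(c) If the condition holds, the space is spanned by matrices $e_ie_i^T$ and $(e_i+e_j)(e_i+e_j)^T$. If $(i,j)$ is present and $(i,i)$ is absent, then $(e_i,e_j)$ and $(-e_j,e_i)$ form a tie.

(d) By Schur's lemma the space is, in a suitable basis, a direct sum with one summand for each isomorphism class of constituents. Let a constituent have multiplicity $\mu$ and dimension $\nu$ over its division algebra $\mathbb D$. Its summand consists of the $\mu\times\mu$ matrices over $\mathbb D$, repeated $\nu$ times along the diagonal. If $\nu=1$ the summand is transitive. If $\nu\ge2$, two equal diagonal entries in different copies give a tie. □

We next consider the linear program
$$v(\Delta)=\inf\{c^Tx\mid A(\Delta)x=b,\ x\ge0\},\qquad c\in F^n. \tag{12}$$
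Let $v^+$ be the value of (12) at $\Delta=0$ under the additional constraint $x\in X_*$. The dual program, put in standard form, has constraints of type $\mathcal M^T$. Let $v^-$ be its value at $\Delta=0$ when it is restricted to its own core. Parts (b) and (c) below extend to structured perturbations the connection, found in [12], between stability and bounded or unique optimal solutions.

**Theorem 4** (Optimal values and solutions). *Let $\mathcal M$ be untied.*

(a) *$\limsup_{\Delta\to0}v(\Delta)=v^+$, where $\Delta=0$ is allowed in the limit.*

(b) *If $v(0)$ is finite, the following are equivalent: $v$ is continuous at $0$; $v^+=v^-$; $|v(\Delta)-v(0)|=O(\|\Delta\|)$.*

(c) *Let the optimal set $S$ at $\Delta=0$ be nonempty and bounded. If $S$ meets $X_*$, then for all small $\Delta$ the program has optimal solutions, and all of them lie within $O(\|\Delta\|)$ of $S$. Otherwise some neighborhood of $S$ contains no feasible point for a sequence $\Delta\to0$.*

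*For $F=Q$, continuity of $v$ at $0$ is decidable in polynomial time for programs with $v(0)$ finite. If instead $\mathcal M$ has a tie, this problem is $\forall\mathbb R$-hard, even for programs whose value is finite for all $\Delta$.*

*Proof.* (a) Lemma 4 shows that the upper limit is at most $v^+$. If $v^+=+\infty$, equality follows from Theorem 1(ii). If $v^+$ is finite, duality gives $\bar y\in F^m$ and $\bar g\in X_*^\perp$ with $A^T\bar y+\bar g\ge-c$ and $-b^T\bar y=v^+$. Lemma 5 and weak duality then give arbitrarily small $\Delta$ with $v(\Delta)\ge v^+$.

(b) By Lemma 1, part (a) also applies to the dual, whose value therefore has lower limit $v^-$. If $v$ is continuous at $0$, it is finite near $0$ and equals the dual value there, so $v^+=v^-$. If $v^+=v^-$, both equal $v(0)$. Lemma 4 then gives primal and dual feasible points whose values are $v(0)+O(\|\Delta\|)$, and the estimate follows. The estimate implies continuity.

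(c) If $S$ meets $X_*$, Lemma 4 gives a feasible point of value at most $v(0)+O(\|\Delta\|)$. Any feasible $x$ that is at least as good violates the linear system $Ax=b$, $x\ge0$, $c^Tx\le v(0)$ by $O(\|\Delta\|(1+\|x\|))$. By Hoffman's bound [7], its distance from $S$ is of the same order. Since $S$ is bounded, for small $\Delta$ these points form a compact set within $O(\|\Delta\|)$ of $S$, and the minimum is attained on this set.

If $S$ misses $X_*$, then $v^+>v(0)$. The proof of (a) gives a sequence $\Delta\to0$ with no feasible point in the open set $\{x\mid c^Tx<v^+\}$, which contains $S$.

For $F=Q$, we obtain $v^+$ by minimizing $c^T\bar x$ subject to (10) and (11), and we obtain $v^-$ in the same way from the dual.

If $\mathcal M$ has a tie, so does $\mathcal M^T$. Carry out the reduction of Theorem 2 for $\mathcal M^T$, adding if necessary a new variable with the equation $x_ix_i=1$. The list then contains a copy of (5), so it is unsolvable at $\Delta=0$. The program
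$$\min\{b^Ty\mid A(\Delta)^Ty\ge0,\ b^Ty\ge-1\},$$
put in standard form, has constraints of type $\mathcal M$. Its value is $-1$ where the list is solvable and $0$ elsewhere. So the value is continuous at $0$ exactly when the system of the reduction is stable. □

Lemma 2 also gives an exact criterion when the constraints are not polyhedral.

**Theorem 5** (Convex constraints). *Let $F=R$, let $\mathcal M$ be untied, and let $C\subset R^n$ be nonempty, compact and convex. The following are equivalent:*

(i) *$A(\Delta)x=b$, $x\in C$ is solvable for all $\Delta$ near $0$.*

(ii) *For some nonempty convex $C'\subset C$, the cone generated by $AC'-b$ is a subspace which contains $\mathcal Ex$ for every $x\in C'$.*

*Proof.* (ii) ⇒ (i): Call the subspace $L$. By convexity some $\bar x\in C'$ satisfies $A\bar x=b$. Repeat the computation of Lemma 4, now with $x_j\in\lambda_jC'$. The resulting solution $x/\lambda$ is a convex combination of points of $C'$.

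(i) ⇒ (ii): Suppose (ii) fails, and put $C_0=C$. If $C_{j-1}$ is nonempty, there is $y_j$ with $y_j^T(Ax-b)\ge0$ on $C_{j-1}$ such that
$$C_j=\{x\in C_{j-1}\mid y_j^T(Ax-b)=0,\ \beta(y_j,x)=0\}\ne C_{j-1}.$$
Indeed, if the cone generated by $AC_{j-1}-b$ is not a subspace, it can be properly separated from $0$. If it is a subspace, choose $y_j$ orthogonal to it but not to all the spaces $\mathcal Ex$, $x\in C_{j-1}$. The dimension drops at each step, so some $C_s$ is empty.

Let $\delta,K$ be the constants of Lemma 2 for $y_1,\dots,y_s$, and fix $\varepsilon>0$. The continuous function
$$f_j(x)=y_j^T(Ax-b)+\varepsilon\|\beta(y_j,x)\|$$
is nonnegative on $C_{j-1}$ and vanishes there exactly on $C_j$. Put $\rho_s=1$. By compactness we can choose $\rho_{s-1},\dots,\rho_1$ in turn, so large that $\rho_{j+1}\le\delta\rho_j$ and $\sum_{i\ge j}\rho_if_i>0$ on $C_{j-1}$. For $y=\sum\rho_jy_j$, Lemma 2 gives
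$$\max_{\|\Delta\|\le\varepsilon K}y^T(A(\Delta)x-b)=y^T(Ax-b)+\varepsilon K\|\beta(y,x)\|>0\qquad\text{for all }x\in C .$$
By the minimax theorem, a single $\Delta$ with $\|\Delta\|\le\varepsilon K$ makes $y^T(A(\Delta)x-b)$ positive on all of $C$. Since $\varepsilon$ is arbitrary, (i) fails. □

Taking for $C$ the intersection of the positive semidefinite cone with a ball, we obtain a necessary and sufficient condition for a semidefinite system to keep bounded solutions under untied perturbations of its coefficient matrices.

We close with the heat exchanger networks mentioned in [12]. An uncertain flow rate that multiplies a single temperature difference is a perturbation of rank one, and any number of independent rates of this kind give an untied structure. A rate that multiplies two different temperature differences in two balances is the structure $tI_2$, which has a tie. Thus the first kind of model always has an exact linear test for stability, while an efficient exact test for the second kind would have to use special properties of the network.
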